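# THE PRICE OF ADVERSARIALLY ROBUST CONFORMAL PREDICTION WHEN NOBODY ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust conformal methods enlarge their prediction sets whether or not an attack takes place. We determine how much of this cost is unavoidable. Suppose a procedure sees $m$ unlabeled test inputs, each perturbed by at most $\delta$ in a given norm, and let $\zeta\in[0,1]$ measure what the attacker knows about the test labels. For smooth classification problems, the least possible increase in average set size on clean data is of order

$$\delta^2+\zeta\delta+\min\{\delta,1/m\}.$$

We also find the leading constants in the main regimes. If the attacker knows the labels, no detector and no batch size improves on the best single-input rule, to first order. If the attacker knows only the inputs, the cost falls from order $\delta$ to order $\delta^2$. This gain begins at $m\approx1/\delta$, whereas detecting an attack and then inflating the threshold gains nothing before $m\approx1/\delta^2$. It is achieved by a new method that calibrates the total number of labels returned for the batch. The method has a finite-sample coverage guarantee, and its best budget is a total-variation denoising of the oracle set size.

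## 1 INTRODUCTION

Conformal prediction (Vovk et al., 2005) turns a classifier into a set predictor with guaranteed coverage, but small perturbations of the test input can destroy the guarantee. Gendler et al. (2022) restored it with randomly smoothed conformal prediction (RSCP), which bounds the effect of an attack on the score and raises the threshold by that amount. The sets then grow on clean data too. In their Supplementary Section S9, Gendler et al. suggest running an attack detector and using the larger sets only when it fires. Behind this suggestion is a basic question: can we pay for robustness only when we are attacked?

To give detection every advantage, we let the procedure inspect a whole batch. Let $(X_i,Y_i)_{i=1}^m$ be i.i.d. test points in $\mathbb R^d\times\{1,\dots,L\}$. The procedure observes $\tilde X_1,\dots,\tilde X_m$, where $\|\tilde X_i-X_i\|\le\delta$, and returns sets $\mathcal C_1,\dots,\mathcal C_m$. We require

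$$\frac1m\sum_{i=1}^m\mathbb P[Y_i\in\mathcal C_i]\ge1-\alpha \tag{1}$$

under every allowed attack. For $m=1$ this is the usual robust coverage requirement.

The answer depends on what the attacker knows. Write $p_y(x)=\mathbb P[Y=y\mid X=x]$. Let $\mathcal A$ be the attacker's information, which includes all clean test inputs and any training and calibration data. We say that the attacker has *leak* at most $\zeta$ if

$$q_{iy}:=\mathbb P[Y_i=y\mid\mathcal A]\ \ge\ (1-\zeta)\,p_y(X_i)\qquad\text{for all }i,y. \tag{2}$$

The case $\zeta=1$ imposes no restriction, and we call it *label-aware*. The case $\zeta=0$ is *label-blind*. It describes forecasting problems in which the outcome has not yet occurred and the attacker has no further information about it.

The *price* of robustness is the smallest average set size on clean data that is compatible with (1), minus the smallest size needed without an attacker. Our main result is that, for smooth distributions and small $\delta$,

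$$\operatorname{Price}(\delta,m,\zeta)\ \asymp\ \delta^2+\zeta\delta+\min\{\delta,1/m\}. \tag{3}$$

Thus neither a large batch nor a label-blind attacker changes the order of the price alone, while together they square it.

We make three contributions.

1. We introduce Budgeted Conformal Prediction (BCP) and prove a finite-sample guarantee for it (Theorem 1). Against label-blind attackers it can reach a cost of order $\delta^2$, where every method that treats inputs separately pays order $\delta$.
2. We prove (3), with lower bounds that apply to all procedures (Theorem 2).
3. We find sharp constants (Theorem 3). With a large batch, the fraction of the single-input price that remains is exactly $\zeta$. For label-blind attackers, the transition at $m\asymp1/\delta$ is given by the Rudin–Osher–Fatemi functional.

## 2 ROBUST CONFORMAL PREDICTION

Split conformal prediction returns the labels whose non-conformity score $S(x,y)$ lies below a calibrated threshold. Suppose that

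$$|S(\tilde x,y)-S(x,y)|\le M\qquad\text{whenever }\|\tilde x-x\|\le\delta. \tag{4}$$

Adding $M$ to the threshold then gives (1) against all attackers. Gendler et al. (2022) obtain (4) for the $\ell_2$ norm, with $M=\delta/\sigma$, by smoothing a base score with Gaussian noise of scale $\sigma$. Here the norm is arbitrary, and $\|\cdot\|_*$ is its dual.

Without an attacker, the smallest valid sets are $\{y:p_y(x)\ge t\}$, where $\mathbb P[p_Y(X)\ge t]=1-\alpha$ (Sadinle et al., 2019). Denote their size by

$$s(x)=\#\{y:p_y(x)\ge t\},\qquad \bar s=\mathbb E\,s(X).$$

We define

$$\operatorname{Price}(\delta,m,\zeta)=\inf\ \frac1m\sum_{i=1}^m\mathbb E\,|\mathcal C_i(X_1,\dots,X_m)|\ -\ \bar s. \tag{5}$$

The infimum runs over all procedures that satisfy (1) for every $\mathcal A$-measurable attack of radius $\delta$ and leak at most $\zeta$. A procedure may know the data distribution. It may also use independent labeled data, private coins and unlimited computation. In particular, it may contain any detector.

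## 3 BUDGETED CONFORMAL PREDICTION

A fixed threshold lets the attacker remove every label whose score is close to it. There are order $\delta$ such labels per input, so coverage falls by order $\delta$. Now fix the *total* number of labels returned for the batch. Each removed label must be replaced by one with nearly the same score. If the attacker cannot tell which of the two is correct, each exchange costs only order $\delta$, and the total loss is of order $\delta^2$.

### 3.1 CALIBRATING A BUDGET

We let the budget depend on the inputs through a function $b$, and we require a function $b^-$ with $b^-(x)\le b(\tilde x)$ whenever $\|\tilde x-x\|\le\delta$. The default is $b=b^-=0$. Both functions, and the score, are fixed before calibration.

Within a batch, rank the $mL$ pairs $(i,y)$ by increasing score, breaking ties by index.

---

**Algorithm 1** BCP: Budgeted Conformal Prediction

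**Input:** $n=gm$ clean calibration points; test inputs $\tilde X_1,\dots,\tilde X_m$; a score satisfying (4); functions $b,b^-$; a weight $\lambda\in[0,1]$; a level $1-\alpha$.

1. Divide the calibration points into $g$ batches of size $m$. Give each batch, and the test batch, an independent $U\sim\mathrm{Unif}[0,1]$.
2. In each calibration batch, let $R_i$ be the rank of $(i,Y_i)$. Let $R_i^+$ count the pairs with score at most $S(X_i,Y_i)+2M$. With sums taken over that batch, set
$$\theta_i=\frac{R_i-U-\sum_jb^-(X_j)}m,\qquad\theta_i^+=\frac{R_i^+-U-\sum_jb^-(X_j)}m.$$
3. For batch $\ell$, define
$$Z_\ell(\theta)=\frac1m\sum_i\Big(\lambda\,\mathbb I\{\theta_i\le\theta\}+(1-\lambda)\,\mathbb I\{\theta_i^+\le\theta\}\Big).$$
4. Compute $\hat\theta=\inf\{\theta:\sum_{\ell=1}^gZ_\ell(\theta)\ge(g+1)(1-\alpha)\}$, with $\inf\emptyset=\infty$.
5. Rank the test pairs by $S(\tilde X_i,y)$. Put $y$ in $\mathcal C_i$ if the rank of $(i,y)$ is at most $\sum_jb(\tilde X_j)+m\hat\theta+U$.

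**Output:** The sets $\mathcal C_1,\dots,\mathcal C_m$.

---

The weight $\lambda$ is a lower bound on the value of a replacement label, relative to the label it displaces. All proofs appear in the Supplementary Material.

**Theorem 1.** *Let the calibration and clean test points be i.i.d., and assume (4). Suppose that, almost surely,*

$$q_{jy'}\ge\lambda\,p_y(X_i)\quad\text{whenever}\quad S(X_i,y)\le S(X_j,y')\le S(X_i,y)+2M. \tag{6}$$

*Then Algorithm 1 satisfies (1).*

For $\lambda=0$, condition (6) is empty. For $S=-\log\hat p$, where a fitted model satisfies $e^{-\eta}\le p/\hat p\le e^\eta$, it holds with

$$\lambda=(1-\zeta)e^{-2\eta-2M}. \tag{7}$$

Only the fraction $1-\lambda$ of the calibration weight is placed on the worst-case ranks $R_i^+$.

A positive $\lambda$ is an assumption about the data as well as the attacker. Some such assumption is necessary to benefit from label-blindness.

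**Proposition 1.** *Suppose a procedure that uses $n$ labeled points satisfies (1) against label-blind attackers for every data distribution. Then it satisfies (1) against label-aware attackers whenever the law of $X$ has no atoms.*

### 3.2 THE OPTIMAL PRICE

**Assumption 1.** The input $X$ has a positive $C^2$ density $f$. Each $\log p_y$ has bounded continuous derivatives of orders one to three. Almost surely, the numbers $p_y(X)$ are distinct and their gradients are nonzero.

Gaussian mixtures with distinct means and a common covariance satisfy this assumption. Define

$$H(u)=\sum_y\mathbb P[p_y(X)\ge u],\qquad G(u)=\sum_y\mathbb E\big[\|\nabla p_y(X)\|_*\,\mathbb I\{p_y(X)\ge u\}\big],$$

and put $\rho=-H'(t)$ and $\Pi=-G'(t)$. By the coarea formula, $\Pi$ is the total weighted perimeter of the regions $\{p_y\ge t\}$, for almost every $t$.

The following results hold under Assumption 1, for almost every $\alpha$ such that $t<1/2$ and $H$ is Lipschitz near $t$. We call these levels *admissible*; Section S2 specifies the excluded null set. The condition $t<1/2$ is automatic when $\bar s>1$.

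**Theorem 2.** *There are constants $c,C,\delta_0>0$, depending only on the distribution, the norm and $\alpha$, such that for all $0<\delta\le\delta_0$, $m\ge1$ and $\zeta\in[0,1]$,*

$$c\ \le\ \frac{\operatorname{Price}(\delta,m,\zeta)}{\delta^2+\zeta\delta+\min\{\delta,1/m\}}\ \le\ C.$$

*For $m\ge1/\delta$, Algorithm 1 with $S=-\log p$ and $b=0$ attains the upper bound as $n\to\infty$.*

To state the sharp constants, define for $\kappa>0$

$$\Psi(\kappa)=\inf_{b\in C_c^\infty(\mathbb R^d)}\left\{\mathbb E\|\nabla b(X)\|_*+\frac{\operatorname{Var}\big(b(X)-s(X)\big)}{2\rho t\kappa}\right\}. \tag{8}$$

**Theorem 3.** *Fix $\zeta$ and let $\delta\to0$, with $m$ depending on $\delta$. Then*

$$\frac{\operatorname{Price}(\delta,m,\zeta)}{\delta}\ \longrightarrow\ \begin{cases}\Pi&\text{if }\zeta=1\text{ or }m\delta\to0,\\ \Psi(\kappa)&\text{if }\zeta=0\text{ and }m\delta\to\kappa\in(0,\infty),\\ \zeta\,\Pi&\text{if }m\delta\to\infty.\end{cases}$$

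*In the second case, Algorithm 1 with $S=-\log p$ comes arbitrarily close to the limit when $b$ is a near-minimizer of (8) and $n$ grows fast enough.*

The first term in (8) measures how far the attacker can lower the budget. The second measures the inefficiency of a budget that does not follow the difficulty of the batch. Balancing the two is total-variation denoising of $s$. The value $\Psi(\kappa)$ decreases from $\Pi$ to zero as $\kappa$ runs from zero to infinity.

We can now assess the proposal to detect and then inflate. Against label-aware attackers, Theorem 3 rules out a first-order improvement over the best single-input rule. That rule uses no detector: it is a slightly randomized threshold (Lemma S8). By Proposition 1, the same lower bound applies to every fully distribution-free procedure, even against label-blind attackers.

When the distribution is known and the attacker is label-blind, an improvement is possible. However, switching between the ordinary and inflated thresholds needs a much larger batch than budgeting does.

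**Proposition 2.** *Fix $C_0>0$. Suppose a procedure satisfies (1) against label-blind attackers and always returns sets with*

$$\{y:p_y(\tilde X_i)\ge t+C_0\delta\}\subseteq\mathcal C_i\subseteq\{y:p_y(\tilde X_i)\ge t-C_0\delta\}.$$

*If $m\delta^2\to0$, its average size on clean data is at least $\bar s+(\Pi-o(1))\delta$.*

For $1/\delta\ll m\ll1/\delta^2$, the attack used in this proof changes the law of the input batch by $o(1)$ in total variation. No test can detect it. BCP nevertheless protects against it at cost $o(\delta)$.

## 4 RELATED WORK

### 4.1 CONFORMAL PREDICTION UNDER ATTACK

Work following Gendler et al. (2022) has accounted for Monte Carlo error (Yan et al., 2024), sharpened the certificates (Zargarbashi et al., 2024), and reduced inference to one noisy sample (Zargarbashi et al., 2025). Verifiers (Jeary et al., 2024) and Lipschitz networks (Massena et al., 2025) can replace smoothing. These methods construct each set from one test input, so the lower bound $(\Pi-o(1))\delta$ applies to all of them, even against a label-blind attacker.

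Yilmaz & Heckel (2022) recalibrate from unlabeled data under natural distribution shifts. Our calibration step uses the argument of conformal risk control (Angelopoulos et al., 2024), applied to batches. Proposition 1 uses a standard resampling argument, as in Barber (2020). Neyman–Pearson reasoning about set size appears in Sadinle et al. (2019) and Tibshirani et al. (2026).

### 4.2 DETECTION, BUDGETS AND PERIMETERS

Grosse et al. (2017) and Gao et al. (2021) detect attacked batches with two-sample tests. Hallberg Szabadváry (2026) studies shifts that conformal monitors cannot see. Tramèr (2022) converts a single-input detector into a robust classifier at half the radius. Our lower bounds keep the radius fixed and allow any batch size. Goldwasser et al. (2020) use a test batch to learn with abstention when a hypothesis class describes the labels. The cost studied here remains even when the distribution is known.

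Denis & Hebiri (2017) control average set size using unlabeled data, without an adversary. The second-order cost of exchanges near a threshold is familiar from plug-in classification (Audibert & Tsybakov, 2007). The closest idea to our defense comes from mechanism design: Jackson & Sonnenschein (2007) limit manipulation by linking many decisions through quotas.

Transport bounds for adversarial classification are due to Bhagoji et al. (2019), among others. Bungert et al. (2023) interpret single-input adversarial training as perimeter regularization, so the appearance of $\Pi$ at $m=1$ is expected. The functional in (8) is a weighted version of that of Rudin et al. (1992), whose dual is classical (Chambolle, 2004). To our knowledge, the dependence of the price on $m$ and $\zeta$, and the role of this functional in it, are new.

## 5 A WORKED EXAMPLE

Take two equally likely classes with $X\mid Y\sim\mathcal N(\pm1,1)$, and let $\alpha=0.05$. The oracle returns both labels when $|x|\le x_0$, where $x_0=\Phi^{-1}(0.95)-1$ and $\Phi$ is the standard normal distribution function. Direct calculation gives

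$$t\approx0.216,\qquad\bar s\approx1.311,\qquad\Pi=2f(x_0)\approx0.48,\qquad\frac{\operatorname{Var}s(X)}{2\rho t}\approx0.35.$$

The table gives the leading term of the extra size on clean data as $\delta\to0$.

| Attacker | Procedure | Extra size |
|---|---|---|
| Label-aware | Optimal, any $m$ | $0.48\,\delta$ |
| Label-blind | Optimal, $m=1$ | $0.48\,\delta$ |
| Label-blind | Detect and inflate, $m\ll\delta^{-2}$ | at least $0.48\,\delta$ |
| Label-blind | BCP with $b=0$, $m\asymp\delta^{-1}$ | at most $0.35/m$ |
| Label-blind | BCP with $b=0$, $m\ge\delta^{-2}$ | $O(\delta^2)$ |
| Leak $\zeta>0$ | Optimal, $m\gg\delta^{-1}$ | $0.48\,\zeta\delta$ |

## 6 CONCLUSIONS AND FUTURE WORK

With enough test inputs, the first-order cost of robustness is proportional to the attacker's knowledge of the labels. The rest of the cost can be removed without detecting the attack.

Theorem 1 holds at every radius and sample size. The optimality results require smooth distributions and small radii, and the rules attaining them use the true conditional probabilities. We have not tested BCP empirically. For $0<\zeta<1$ and $m\asymp1/\delta$, we determine the order of the price but not its constant. Another open problem is the price when each set must be returned before the next input arrives.

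## 7 ETHICS STATEMENT

Requirement (1) protects the batch on average. If each position must be protected separately, the attacker can leave the other inputs clean, and the lower bound for $m=1$ applies. A weight $\lambda>0$ is inappropriate when the attacker can read the label from the input, as in most image recognition tasks.

# SUPPLEMENTARY MATERIAL

## S1 FINITE-SAMPLE PROOFS

*Proof of Theorem 1.* For a test pair $a=(i,y)$, write $S_a=S(X_i,y)$ and $p_a=p_y(X_i)$. Let $R(a)$ and $\tilde R(a)$ be its clean and attacked ranks, and let $R^+(a)=\#\{a':S_{a'}\le S_a+2M\}$. By (4), both ranks are at most $R^+(a)$.

Put $k=\sum_ib^-(X_i)+m\hat\theta+U$ and

$$I=\{a:R(a)\le k\},\qquad\tilde I=\{a:\tilde R(a)\le k\},\qquad I^+=\{a:R^+(a)\le k\}.$$

The algorithm returns every pair in $\tilde I$. Moreover, $|I|=|\tilde I|$ and $I^+\subseteq I\cap\tilde I$.

If $a\in I\setminus\tilde I$ and $a'\in\tilde I\setminus I$, the attack has reversed their order, so $S_a\le S_{a'}\le S_a+2M$. Match these two sets arbitrarily, and match each element of $(I\cap\tilde I)\setminus I^+$ to itself. Condition (6) gives

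$$\sum_{a\in\tilde I}q_a\ \ge\ \sum_{a\in I^+}q_a+\lambda\sum_{a\in I\setminus I^+}p_a.$$

The expectation of the left side is the expected number of true pairs $(i,Y_i)$ in $\tilde I$. The sets $I$ and $I^+$ depend only on the clean inputs, the calibration data and the uniform variables. Hence the right side has expectation $m\,\mathbb EZ_{g+1}(\hat\theta)$, where $Z_{g+1}$ is computed from the clean labeled test batch.

Let $\theta^*=\inf\{\theta:\sum_{\ell=1}^{g+1}Z_\ell(\theta)\ge(g+1)(1-\alpha)\}$. Then $\theta^*\le\hat\theta$. The functions $Z_\ell$ are exchangeable, nondecreasing and right-continuous, so

$$\mathbb EZ_{g+1}(\hat\theta)\ge\mathbb EZ_{g+1}(\theta^*)=\frac1{g+1}\,\mathbb E\sum_{\ell=1}^{g+1}Z_\ell(\theta^*)\ge1-\alpha.\qquad\square$$

*Proof of Proposition 1.* Fix a label-aware attack. Draw $N$ points from the data distribution, and let $\hat P$ be their empirical distribution. The inputs are almost surely distinct, so under $\hat P$ the label is a function of the input. The attack is therefore label-blind under $\hat P$, and (1) holds.

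Now average over $\hat P$. The $n+m$ draws from it use distinct indices except with probability at most $(n+m)^2/N$. Given distinct indices, they are i.i.d. from the original distribution. Let $N\to\infty$. $\square$

## S2 PRELIMINARIES

Let $\mu$ be the law of $X$, and let $\Omega$ be the open set on which the $p_y$ are distinct. Fix $\varphi_j\in C_c^\infty(\Omega)$ with $0\le\varphi_j\uparrow1$ on $\Omega$. Define $G_j$ like $G$, with the extra factor $\varphi_j(X)$.

Since the gradients are nonzero almost everywhere, the measures $-dH$ and $-dG$ are absolutely continuous and have the same null sets. The densities of $-dG_j$ increase almost everywhere to that of $-dG$. If $\alpha$ is uniform, then $t$ has the law of $p_Y(X)$, namely $-u\,dH(u)$. Thus, for almost every $\alpha$, the functions $H,G,G_j$ are differentiable at $t$, and

$$0<\rho,\Pi<\infty,\qquad\Pi_j:=-G_j'(t)\to\Pi.$$

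A level is *admissible* if these properties hold, $t<1/2$, and $H$ is Lipschitz near $t$. Fix such a level.

Below, $c$ and $C$ are positive constants that do not depend on $\delta,m,\zeta$. We use the identity

$$1-\alpha=t\bar s+A,\qquad A:=\sum_y\mathbb E(p_y(X)-t)_+. \tag{S1}$$

For $u\in[0,1]$ we have $|H(u)-H(t)|\ge c|u-t|$. For $u$ near $t$ and all $w\ge0$,

$$\sum_y\mathbb P\big[|p_y(X)-u|\le w\big]\le Cw. \tag{S2}$$

For $\|\tilde x-x\|\le\delta\le1$, Taylor's theorem gives

$$|p_y(x)-p_y(\tilde x)|\le\delta\|\nabla p_y(x)\|_*+C\delta^2=O(\delta). \tag{S3}$$

Let $\mathcal V$ be the set of compactly supported $C^2$ vector fields with $\|v(x)\|\le1$. Write $\mathsf Dv=\operatorname{div}(fv)/f$. For a compactly supported $C^1$ field $J$, define its flux out of $\{p_y\ge t\}$ by

$$F_y(J)=\int_{p_y\ge t}\operatorname{div}J\,dx=-\lim_{h\downarrow0}\frac1{2h}\int_{|p_y-t|\le h}\langle\nabla p_y,J\rangle\,dx. \tag{S4}$$

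The second equality follows by replacing the indicator with a linear ramp and integrating by parts. It implies $F_y(p_yJ)=tF_y(J)$.

**Lemma S1.** *For every $\varepsilon>0$ there are $v,v_1,\dots,v_L\in\mathcal V$ such that*

$$\mathbb E[s\,\mathsf Dv]\ge\Pi-\varepsilon,\qquad\sum_yp_yv_y=0,\qquad\sum_yF_y(fp_yv_y)\ge t(\Pi-\varepsilon).$$

*Proof.* The gradient of a mollification of $\|\cdot\|_*$ is a smooth map $\nu$ with $\|\nu\|\le1$ and $\langle z,\nu(z)\rangle\ge\|z\|_*-\varepsilon'$, where $\varepsilon'>0$ is as small as we wish.

Fix $j$. On the support of $\varphi_j$, the $p_y$ are uniformly separated. Choose a smooth bump $0\le\psi\le1$, equal to one near $t$, with support in $(0,1/2)$. Make it so narrow that at most one $\psi(p_y)$ is nonzero at each point of the support of $\varphi_j$. Set

$$e_y=-\varphi_j\,\psi(p_y)\,\nu(\nabla p_y).$$

At most one $e_y$ is nonzero at any point, and $e_{y'}$ vanishes where $p_y$ is close to $t$ if $y'\ne y$. By (S4), $\sum_yF_y(fe_y)\ge\Pi_j-\varepsilon'\rho$. This exceeds $\Pi-\varepsilon$ for suitable $j$ and $\varepsilon'$. Take

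$$v=\sum_ye_y,\qquad v_y=e_y-\sum_{y'\ne y}\frac{p_{y'}}{1-p_{y'}}\,e_{y'}.$$

These fields belong to $\mathcal V$, because $p_{y'}<1/2$ wherever $e_{y'}\ne0$. The coefficient of each $e_{y'}$ in $\sum_yp_yv_y$ is zero. Finally, (S4) gives $\mathbb E[s\,\mathsf Dv]=\sum_yF_y(fe_y)$ and $F_y(fp_yv_y)=tF_y(fe_y)$. $\square$

**Lemma S2.** *For $\kappa>0$,*

$$\Psi(\kappa)=\sup_{v\in\mathcal V}\Big\{\mathbb E[s\,\mathsf Dv]-\frac{\rho t\kappa}2\,\mathbb E(\mathsf Dv)^2\Big\}.$$

*Proof.* Both terms in (8) are convex, and the second is continuous on $L^2(\mu)$. Fenchel–Rockafellar duality therefore gives

$$\Psi(\kappa)=\max_{z\in\mathcal K}\Big\{\mathbb E[sz]-\frac{\rho t\kappa}2\,\mathbb Ez^2\Big\}.$$

Here $\mathcal K$ consists of the mean-zero $z\in L^2(\mu)$ with $\mathbb E[bz]\le\mathbb E\|\nabla b\|_*$ for all $b\in C_c^\infty$. Integration by parts shows that $\mathsf D\mathcal V\subseteq\mathcal K$. We show that it is dense.

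For $z\in\mathcal K$, the Hahn–Banach theorem extends $\nabla b\mapsto-\mathbb E[bz]$ to a functional of norm at most one on vector-valued $L^1(\mu)$. Thus there is a measurable field $v$ with $\|v\|\le1$ and $\mathsf Dv=z$ in distributions.

Let $\psi_R\to1$ be smooth cutoffs with values in $[0,1]$ and gradients of size $O(1/R)$. Then $\mathsf D(\psi_Rv)=\psi_Rz+\langle\nabla\psi_R,v\rangle\to z$ in $L^2(\mu)$. The field $\psi_Rv$ has compact support, and its ordinary divergence lies in $L^2(dx)$, since $f$ is positive and $C^1$. Mollifying it preserves the norm bound and approximates both the field and its divergence in $L^2$. $\square$

## S3 LOWER BOUNDS

All attacks in this section act independently and identically on the test points. They ignore the calibration data.

**Lemma S3.** *Suppose such an attack has input law $\tilde\mu$ equivalent to $\mu$. Put $\tilde p_y(x)=\mathbb P[Y=y\mid\tilde X=x]$ and $W=\prod_i(d\mu/d\tilde\mu)(\tilde X_i)$. A procedure satisfying (1) under this attack has a clean average size $\bar s'$ with*

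$$t(\bar s'-\bar s)\ \ge\ A-\sum_y\mathbb E\big(\tilde p_y(\tilde X_1)-tW\big)_+.$$

*Proof.* With expectations taken under the attack, $\bar s'=\mathbb E[Wm^{-1}\sum_i|\mathcal C_i|]$. Hence

$$1-\alpha-t\bar s'\le\frac1m\sum_{i,y}\mathbb E\big[(\tilde p_y(\tilde X_i)-tW)\,\mathbb I\{y\in\mathcal C_i\}\big]. \tag{S5}$$

Bound each term by its positive part and use (S1). $\square$

The three terms of (3) come from three attacks. The first moves the inputs along a fixed vector field.

**Lemma S4.** *Fix $v\in\mathcal V$ and $\kappa_0<\infty$. As $r\to0$, uniformly over $\delta\ge r$ and $mr\le\kappa_0$,*

$$\operatorname{Price}(\delta,m,0)\ge r\,\mathbb E[s\,\mathsf Dv]-\frac{\rho t}2\,mr^2\,\mathbb E(\mathsf Dv)^2-o(r).$$

*Proof.* For small $r$, the map $T(x)=x+rv(x)$ is a diffeomorphism. Set $\tilde X_i=T(X_i)$. Then $\tilde p_y(\tilde X_i)=p_y(X_i)$ and $W=\prod_i(1+\xi(X_i))$, where

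$$\xi=\frac{(f\circ T)\det\nabla T}{f}-1=r\,\mathsf Dv+O(r^2)$$

uniformly, and $\mathbb E\xi=0$. Define

$$B(x,u)=\sum_y\big[(p_y(x)-u)_+-(p_y(x)-t)_+\big]+(u-t)s(x).$$

Lemma S3 gives

$$t\operatorname{Price}(\delta,m,0)\ge t\,\mathbb E[s\xi]-\mathbb EB(X_1,tW). \tag{S6}$$

The function $B(x,\cdot)$ is convex, nonnegative and zero at $t$. For every $\varepsilon>0$ and all real $h$,

$$\mathbb EB(X,t+h)=\int_t^{t+h}\big(H(t)-H(u)\big)\,du\le(\rho/2+\varepsilon)h^2+C_\varepsilon h^4. \tag{S7}$$

Let $W'=\prod_{i\ge2}(1+\xi(X_i))$. For $k\le4$, the condition $mr\le\kappa_0$ gives

$$\mathbb E(W')^k=1+(m-1)\tbinom k2\,\mathbb E\xi^2+O(r^2).$$

Expanding the powers of $h=t(W'-1)$, we obtain

$$\mathbb Eh^2=t^2mr^2\,\mathbb E(\mathsf Dv)^2+O(r^2),\qquad\mathbb Eh^4=O(r^2).$$

The number $tW-t$ lies within $w=CrW'$ of $h$. Therefore

$$B(X_1,tW)\le B\big(X_1,t+(h+w)_+\big)+B\big(X_1,t-(w-h)_+\big).$$

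One of the two offsets is at most $|h|+w$, and the other is at most $w$. Both are independent of $X_1$. By (S7) and Cauchy–Schwarz,

$$\mathbb EB(X_1,tW)\le(\rho/2+\varepsilon)\,t^2mr^2\,\mathbb E(\mathsf Dv)^2+O_\varepsilon(r^{3/2}).$$

Substitute this into (S6) and let $\varepsilon$ decrease to zero. $\square$

The second attack moves correct labels out of their acceptance regions. It hides this movement with an opposite flow of other labels.

**Lemma S5.** *For every $\varepsilon>0$ and all sufficiently small $\delta$, uniformly in $m$ and $\zeta$,*

$$\operatorname{Price}(\delta,m,\zeta)\ge\zeta\delta(\Pi-\varepsilon)-C_\varepsilon\delta^2.$$

*Proof.* We use the following result (García Trillos & Slepčev, 2015, Theorem 1.2). On a bounded connected open set with Lipschitz boundary, take two measures of equal mass whose densities $f_1,f_2$ lie between fixed positive constants. They have a coupling with displacement at most $C\|f_1-f_2\|_\infty$, where $C$ depends only on the set and those constants.

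Give the attacker a signal $Y'$ that equals $Y$ with probability $\zeta$ and is otherwise a fresh draw from $p(X)$. Its posterior is $\zeta\,\mathbb I\{y=Y'\}+(1-\zeta)p_y(X)$, so (2) holds.

Take the fields of Lemma S1, and an open cube containing their supports. First set $X'=X+rv_{Y'}(X)$, where $r\le\delta$. Since $\sum_yp_yv_y=0$, the mean of $v_{Y'}(x)$ given $X=x$ and $Y=y$ is $\zeta v_y(x)$. By change of variables, $(X',Y)$ has density

$$fp_y-r\zeta\operatorname{div}(fp_yv_y)+O(\delta^2),$$

with a uniform error and no change outside the cube. Summing over $y$ cancels the first-order term. Thus $X'$ has density $f+O(\delta^2)$.

The quoted result provides a further random move, depending only on $X'$, of length at most $C_1\delta^2$, after which the input $\tilde X$ has law exactly $\mu$. Choose $r=\delta-C_1\delta^2$, so that the total displacement is at most $\delta$. Now $W=1$, and

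$$\tilde p_y=p_y-\delta\zeta\,\frac{\operatorname{div}(fp_yv_y)}f+O(\delta^2).$$

Indeed, this expansion holds for the conditional law given $X'$. Its displayed terms are Lipschitz on the cube, so the second move changes it by $O(\delta^2)$.

In particular, $|\tilde p_y-p_y|\le C\delta$, and hence

$$(\tilde p_y-t)_+\le(p_y-t)_++(\tilde p_y-p_y)\,\mathbb I\{p_y\ge t\}+C\delta\,\mathbb I\{|p_y-t|\le C\delta\}.$$

By (S2), the last term has expectation $O(\delta^2)$. Lemma S3 now gives

$$t\operatorname{Price}(\delta,m,\zeta)\ge\delta\zeta\sum_yF_y(fp_yv_y)-C\delta^2.$$

Apply Lemma S1. $\square$

The third attack shuffles inputs within small cells.

**Lemma S6.** *For small $\delta$ and all $m$, $\operatorname{Price}(\delta,m,0)\ge c\delta^2$.*

*Proof.* Partition $\mathbb R^d$ into a grid of cubes of side $\ell=c_1\delta$ and diameter at most $\delta$. Replace each input by an independent draw from $\mu$ conditioned on its cube. This attack is label-blind and preserves $\mu$. Lemma S3 gives

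$$t\operatorname{Price}(\delta,m,0)\ge\sum_{y}\sum_{Q}\min\Big\{\int_Q(p_y-t)_+\,d\mu,\ \int_Q(t-p_y)_+\,d\mu\Big\}. \tag{S8}$$

Fix $j$ with $\Pi_j>0$, and let

$$E_y=\{x\in\operatorname{supp}\varphi_j:\ |p_y(x)-t|\le h,\ \|\nabla p_y(x)\|_2\ge c_2\}.$$

Bounded gradients and (S2) imply $(2\Pi_j+o(1))h\le Cc_2h+C\sum_y\mu(E_y)$. For a small fixed $c_2$, it follows that $\sum_y\mu(E_y)\ge ch$ for all small $h$. Set $h=c_2\ell/32$.

Suppose $x\in E_y$ is at distance at least $\ell/4$ from the boundary of its cube $Q$. Consider the Euclidean balls of radius $\ell/16$ centered at

$$x\pm\frac\ell8\,\frac{\nabla p_y(x)}{\|\nabla p_y(x)\|_2}.$$

They lie in $Q$, and on them $\pm(p_y-t)\ge c_2\ell/64$ for small $\delta$. The density $f$ is bounded above and below near the support of $\varphi_j$. Thus the $(y,Q)$ term of (S8) is at least $c\delta\mu(Q)$.

By averaging over translations, some grid places a fraction $2^{-d}$ of $\sum_y\mu(E_y)$ at distance at least $\ell/4$ from the cube boundaries. For that grid, (S8) is at least $c\delta h$. $\square$

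*Proof of Proposition 2.* Use the attack of Lemma S4 with $r=\delta$ and the field $v$ of Lemma S1. By (S3), $\mathcal C_i$ differs from $\{y:p_y(X_i)\ge t\}$ only at labels with $|p_y(X_i)-t|\le C\delta$. Inequality (S5) therefore gives

$$t(\bar s'-\bar s)\ge t\,\mathbb E[s\xi]-\sum_y\mathbb E\big[(C\delta+t|W-1|)\,\mathbb I\{|p_y(X_1)-t|\le C\delta\}\big].$$

When $m\delta^2\le1$, we have $\mathbb E(W'-1)^2=(1+\mathbb E\xi^2)^{m-1}-1\le Cm\delta^2$. Hence $\mathbb E[|W-1|\mid X_1]\le C\delta\sqrt m$. By (S2),

$$\bar s'-\bar s\ge(\Pi-\varepsilon)\delta-C_\varepsilon\delta^2\sqrt m.$$

This proves the claim. Also $\mathbb E|W-1|\to0$, which proves the statement about total variation in Section 3.2. $\square$

## S4 UPPER BOUNDS

**Lemma S7.** *Run Algorithm 1 with $S=-\log p$, with $M=\delta\sup_{x,y}\|\nabla\log p_y(x)\|_*$, and with $\lambda=(1-\zeta)e^{-2M}$. Let $b^-$ be the minimum of $b$ over the $\delta$-ball. Let $\mathcal E$ be the limit superior, as $n\to\infty$, of the clean average size minus $\bar s$.*

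*(a) If $b=0$, $\delta$ is small and $m\ge1/\delta$, then $\mathcal E\le C(\delta^2+\zeta\delta+1/m)$.*

*(b) Fix $b\in C_c^\infty$ and put $V=\operatorname{Var}(b(X)-s(X))$. If $\zeta=0$, $\delta\to0$ and $m\delta\to\kappa\in(0,\infty)$, then*

$$\mathcal E\le\delta\,\mathbb E\|\nabla b\|_*+\frac V{2\rho tm}+o(\delta).$$

*Proof.* For a small $\gamma\ge0$, define $\theta$ by $\mathbb Eb^-+\theta=\bar s+\gamma$. Suppose that $\mathbb EZ_1(\theta)>1-\alpha$. The law of large numbers then gives $\mathbb P[\hat\theta>\theta]\to0$.

Averaged over $U$, the number of labels returned at offset $\theta$ is at most the positive part of $\sum_i(b(X_i)+\theta)$. This sum is nonnegative in case (a). In case (b), its negative part has exponentially small expectation. Taylor's theorem therefore yields

$$\mathcal E\le\gamma+\delta\,\mathbb E\|\nabla b\|_*+O(\delta^2). \tag{S9}$$

It remains to choose $\gamma$. Put

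$$K=\sum_i(b^-(X_i)+\theta),\qquad k=K+U,\qquad N(u)=\#\{a:p_a\ge u\}.$$

With the notation of Section S1,

$$m\,\mathbb EZ_1(\theta)\ge\mathbb E\sum_{R(a)\le k}p_a-(1-\lambda)\,\mathbb E\,\#\{a:R(a)\le k<R^+(a)\}. \tag{S10}$$

*Step 1: coverage of the clean selection.* The layer-cake formula, averaged over $U$, bounds the first term from below by $\mathbb E\int_0^1\min\{K,N(u)\}\,du$. Split the integral at $t$ and use (S1). The result is $m(1-\alpha+t\gamma)-\mathcal R$, where

$$\mathcal R=\int_0^t\mathbb E(K-N(u))_+\,du+\int_t^1\mathbb E(N(u)-K)_+\,du.$$

Each integrand is the expected positive part of a sum of $m$ bounded i.i.d. variables, each with mean at most $\gamma-c|u-t|$. Hoeffding's inequality bounds it by

$$m(\gamma-c|u-t|)_++C\sqrt m\,\exp\!\big(-c'm(c|u-t|-\gamma)_+^2\big). \tag{S11}$$

Integration gives $\mathcal R\le C(1+m\gamma^2)$.

Suppose in addition that $m\to\infty$, $\delta\to0$ and $\gamma\sqrt m\to0$. Substitute $u=t\mp z/\sqrt m$. After division by $\sqrt m$, either sum converges in law to $\mathcal N(-\rho z,V)$, with bounded second moments. The bound (S11) permits dominated convergence in $z$. Thus, for a standard normal $\Xi$,

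$$\mathcal R\to2\int_0^\infty\mathbb E(\sqrt V\,\Xi-\rho z)_+\,dz=\frac V{2\rho}. \tag{S12}$$

*Step 2: the number of pairs that can be displaced.* Let $K_{-i}$ be $K$ without its $i$th summand, so that $|k-K_{-i}|\le C_1$. Set $j_i=\lfloor K_{-i}-C_1-L\rfloor$ and $J=2C_1+L+1$. Then $k-J\le j_i\le k-L$.

Let $\pi_i$ be the $j_i$th largest probability among the pairs that do not belong to input $i$. It is independent of $X_i$. Fix a small neighborhood of $t$ in which (S2) holds. For small $\gamma$, Hoeffding's inequality shows that $\pi_i$ is defined and lies in this neighborhood, except with probability $Ce^{-cm}$.

Consider $a=(i,y)$ when $\pi_i$ is defined. If $R^+(a)>k$, then at least $j_i$ pairs of other inputs have probability at least $e^{-2M}p_a$, so $p_a\le e^{2M}\pi_i$. If $R(a)\le k-J$, then $p_a\ge\pi_i$.

Hence all but $J+1$ of the pairs counted in (S10) satisfy $p_a\in[\pi_i,e^{2M}\pi_i]$, apart from the exceptional events. By independence and (S2), the expected count is at most $C(1+m\delta)$.

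*Step 3: choice of the offset.* Since $1-\lambda\le\zeta+C\delta$, we have shown that

$$\mathbb EZ_1(\theta)\ge1-\alpha+t\gamma-\frac{\mathcal R}m-C(\zeta+\delta)\Big(\delta+\frac1m\Big).$$

In case (a), take $\gamma=C'(\delta^2+\zeta\delta+1/m)$ with $C'$ large. The bound on $\mathcal R$ then gives $\mathbb EZ_1(\theta)>1-\alpha$ for small $\delta$.

In case (b), take $\gamma=(V/(2\rho)+\varepsilon)/(tm)$ for any $\varepsilon>0$. The same conclusion follows from (S12), because $\delta^2=o(1/m)$. Both claims now follow from (S9). $\square$

The sharp constant for positive leak uses a softer rule. It restores only the fraction $1-\zeta$ of any change in the total size.

**Lemma S8.** *Let $\delta\to0$. If $\zeta=1$, or if $m\delta\to\infty$, then $\operatorname{Price}(\delta,m,\zeta)\le\zeta\Pi\delta+o(\delta)$. For $\zeta=1$ the bound is uniform in $m$.*

*Proof.* Put $\tau=0$ if $\zeta=1$, and $\tau=m^{-1/2}$ otherwise. Choose $h$ with $\delta+\tau\ll h\ll\sqrt\delta$. Let $\chi$ be the distribution function of $\mathrm{Unif}[-h,h]$.

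For a batch of inputs $\mathbf x$, define

$$\Sigma(\mathbf x)=\frac1m\sum_{i,y}\chi(p_y(x_i)-t),\qquad\omega(\mathbf x)=\gamma+\frac{1-\zeta}\rho\big(\mathbb E\Sigma(\mathbf X)-\Sigma(\mathbf x)\big),$$

where $\mathbf X$ is a clean batch and $|\gamma|\le h$ will be chosen below. Using private coins, put $y$ in $\mathcal C_i$ with probability $\chi(p_y(x_i)-t+\omega(\mathbf x))$. For $\zeta=1$ this is a single-input rule.

Write $\omega=\omega(\mathbf X)$. The $L^2$ norm of $\omega-\gamma$ is $O(\tau)$, and changing one input changes $\omega$ by $O(\tau)$. When applying (S2) to $X_i$, we may therefore replace $\omega$ by a variable independent of $X_i$, at the cost of widening the interval by $O(\tau)$.

*Clean data.* Uniformly in $|\gamma|\le h$, the clean coverage is $1-\alpha+t\rho\gamma+o(h)$. Indeed, replacing $\omega$ by $\gamma$ changes it by $O(\tau)$, and $u\mapsto\mathbb P[p_Y(X)\ge u]$ has derivative $-t\rho$ at $t$. Fix $\varepsilon>0$. By continuity, some $\gamma=o(h)$ makes the clean coverage equal to

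$$1-\alpha+t(\zeta\Pi+\varepsilon)\delta. \tag{S13}$$

The rule disagrees with the oracle only when $|p_y(X_i)-t|\le h+|\omega|$. By (S2), its coverage minus $t$ times its size is at least $A-O(h^2)$. By (S1), its size is thus at most $\bar s+(\zeta\Pi+\varepsilon)\delta+o(\delta)$.

*Attacked data.* For $a=(i,y)$, write $z_a=p_a-t$ and $\Delta_a=p_a-p_y(\tilde X_i)$. Let $D=\omega(\tilde{\mathbf X})-\omega$ and $\mathcal B=\{a:|z_a|\le h\}$. All estimates below are uniform over attacks.

If $\zeta=1$, then $D=0$. Otherwise, (S3) gives

$$|D|\le\frac{C\delta}{mh}\,\#\{a:|z_a|\le2h\}.$$

By (S2) and a Chernoff bound, $|D|\le C\delta$ outside an event of probability $e^{-cmh}$. Since $mh\ge\delta^{-1/2}$ eventually, and all quantities below are $O(1/\delta)$, this event contributes $o(\delta)$.

The function $\chi$ is linear except at $\pm h$. Thus, when $|D|\le C\delta$,

$$\Big|\chi(z_a+\omega)-\chi(z_a-\Delta_a+\omega+D)-\frac{\Delta_a-D}{2h}\,\mathbb I\{a\in\mathcal B\}\Big|\le\frac{C\delta}h\,\mathbb I\big\{\big||z_a|-h\big|\le|\omega|+C\delta\big\}.$$

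The right side has expectation $O(\delta(|\gamma|+\tau+\delta)/h)=o(\delta)$. The same linearization shows that

$$\mathbb E\Big|D-\frac{1-\zeta}{2h\rho m}\sum_{a\in\mathcal B}\Delta_a\Big|=o(\delta).$$

If $\zeta<1$, we also have $\#\{i:(i,Y_i)\in\mathcal B\}/(2hm)\to t\rho$ in $L^2$, since $mh\to\infty$.

Sum the linearization over the true pairs and condition on $\mathcal A$, which determines the $\Delta_a$. The loss of coverage equals

$$\frac1{2hm}\,\mathbb E\sum_{a\in\mathcal B}\Delta_a\big(q_a-(1-\zeta)t\big)+o(\delta).$$

Replacing $t$ by $p_a$ changes this by $O(\delta h)$. By (2), the resulting weights $q_a-(1-\zeta)p_a$ are nonnegative. Their conditional means given the clean inputs are $\zeta p_a$. Inequality (S3) therefore bounds the loss by

$$\frac{\zeta\delta}{2h}\sum_y\mathbb E\big[p_y\|\nabla p_y\|_*\,\mathbb I\{|p_y-t|\le h\}\big]+o(\delta)=\zeta t\Pi\delta+o(\delta).$$

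Together with (S13), this proves (1) for small $\delta$. Let $\varepsilon$ decrease to zero. $\square$

## S5 PROOFS OF THEOREMS 2 AND 3

The price is nondecreasing in $\zeta$. The procedures of Lemma S7 are valid by Theorem 1 and (7).

*Proof of Theorem 2.* For $m\ge1/\delta$, the upper bound is Lemma S7(a). For $m<1/\delta$, it follows from Lemma S8 with $\zeta=1$.

For the lower bound, use Lemma S1 to choose $v$ with $\mathbb E[s\,\mathsf Dv]\ge\Pi/2$. Choose $\kappa_0>0$ with $\rho t\kappa_0\,\mathbb E(\mathsf Dv)^2\le\Pi/2$. Lemma S4, with $r=\min\{\delta,\kappa_0/m\}$, bounds the price below by $c\min\{\delta,1/m\}$. Lemmas S5 and S6 give the further lower bounds $c\zeta\delta-C\delta^2$ and $c\delta^2$. A fixed convex combination of these three bounds proves the result. $\square$

*Proof of Theorem 3.* If $\zeta=1$ or $m\delta\to\infty$, combine Lemmas S5 and S8.

If $m\delta\to0$, Lemmas S1 and S4 with $r=\delta$ give the lower limit $\Pi$. Lemma S8 with $\zeta=1$ gives the matching upper limit.

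If $\zeta=0$ and $m\delta\to\kappa\in(0,\infty)$, Lemmas S4 and S2 give the lower limit $\Psi(\kappa)$. Taking the infimum over $b$ in Lemma S7(b) gives the matching upper limit.

Finally, we verify the stated limits of $\Psi$. Monotonicity of the price in $\zeta$ gives $\Psi\le\Pi$, while Lemmas S1 and S2 give $\liminf_{\kappa\downarrow0}\Psi(\kappa)\ge\Pi$. Taking $b=0$ in (8) shows that $\Psi(\kappa)\to0$ as $\kappa\to\infty$. $\square$
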